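\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Full convergence of a parallel projection algorithm\\ for quasiconvex equilibrium problems\\ over an intersection of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quasiconvex equilibrium problems over an intersection $C$ of convex sets that are accessed through their individual projections. Yen and Muu proved that their parallel algorithm has a subsequence converging to a solution, provided the iterates are bounded. We show that all its cluster points are then solutions. We modify the algorithm so that, given the affine hull of $C$, its whole output sequence converges to a solution, with no boundedness or uniqueness assumption. The affine hull is obtained from finitely many projections if the relative interiors of the sets meet. It is not needed for a class of semialgebraic problems. Finally, we prove that without such extra information no method based on individual projections, even a randomized one, converges on all problems, already for a linear objective over a compact intersection of two convex sets in $\R^4$.
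\end{abstract}

\section{Introduction}

Let $C_1,\dots,C_m$ be closed convex subsets of $\R^n$ with nonempty intersection $C$, and let $f:\R^n\times\R^n\to\R\cup\{+\infty\}$. The equilibrium problem for these data is
$$\textnormal{Find } x^*\in C:\quad f(x^*,y)\ge 0\quad\forall y\in C. \eqno(EP)$$
We write $S$ for its solution set. Minimization problems, variational inequalities and Nash games can all be put in this form \cite{BO}. Fan's existence theorem \cite{Fan} allows $f(x,\cdot)$ to be quasiconvex, whereas most algorithms need it to be convex. For the quasiconvex case, Yen and Muu \cite{YM1} introduced a projection method that moves along star-subgradients; see also \cite{ARB}. Proximal and extragradient methods followed in \cite{IL,YM3}. The methods of \cite{IL,YM1,YM3} project onto $C$ itself or solve subproblems over it.

The work closest to ours is \cite{YM2}, which uses only the projections $P_{C_i}$:
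\begin{equation}\label{ym}
x^{k+1}=(1-\lambda_k)x^k+\lambda_k\sum_{i=1}^m\omega_iP_{C_i}(x^k-\alpha_kg^k).
\end{equation}
Here $g^k$ is a normalized star-subgradient of $f(x^k,\cdot)$ at $x^k$. The main theorem of \cite{YM2} assumes that $f$ is pseudomonotone and paramonotone on $C$, that $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and that $\{x^k\}$ is bounded. It concludes that some subsequence converges to a solution, and that the whole sequence does if the solution is unique. Related work has similar restrictions. Hishinuma and Iiduka \cite{HI} assume bounded iterates for quasiconvex minimization over a fixed point set. For bilevel fractional programs, Arunrat and Nimana \cite{AN} obtain subsequential convergence on a compact set, and full convergence under weak sharpness or strong convexity.

The difficulty with (\ref{ym}) is that its iterates may lie outside $C$, where $f$ has no monotonicity. A step can then move away from a solution. We prove three results.

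\begin{enumerate}
\item For the unmodified iteration (\ref{ym}), boundedness of the iterates implies $d(x^k,S)\to0$, and the steps need only satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Boundedness is automatic if $C$ is bounded. For a class of semialgebraic problems and steps of order $1/k$, bounded iterates converge (Theorem \ref{general}).
\item A modification of (\ref{ym}) needs no assumption on the iterates (Theorem \ref{main}). If it is given the affine hull of $C$, its output converges to a solution, even when $S$ is unbounded. No such input is needed if $C$ has an interior point, and the affine hull can be computed if the relative interiors of the $C_i$ meet. Without the affine hull, the distance to $S$ still tends to zero when $S$ is bounded, and the iterates converge in the semialgebraic class.
\item These side conditions cannot all be dropped, for any method that accesses the sets by projections (Theorem \ref{imposs}). No such method converges on all problems with $C$ compact. None drives the distance to $S$ to zero on all solvable problems.
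\end{enumerate}

Several ingredients come from elsewhere. Conclusions of the form $d(x^k,S)\to0$ are known for the hybrid steepest descent method with Lipschitz paramonotone operators \cite{OY}. Our feasibility corrections follow Polyak's switching method \cite{Po} and the finitely convergent feasibility methods of \cite{IM,KRZ}. Inner feasibility loops were used for monotone variational inequalities in \cite{BD,BI}; the second paper obtains full convergence for paramonotone operators with the help of a Slater point. Our resets are a form of the expanding truncations of Chen and Zhu \cite{CZ}, and our output rule is an analogue of the record point of subgradient methods. H\"older estimates for semialgebraic sets were applied to projection methods in \cite{BLY}. The negative result uses a resisting oracle in the sense of \cite{NY}. Finite-horizon hardness results for simple bilevel problems appear in \cite{ZCXZ}; ours concerns the limiting behavior on a single instance in fixed dimension.

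Section 2 collects facts on star-subgradients and averaged projections. Section 3 presents the algorithm and proves its convergence. Section 4 contains two examples and the negative result.

\section{Preliminaries on Star-Subgradients and Averaged Projections}

We write $B(z,\rho)$ for the closed ball and $d(x,E)$ for the distance to a set, with $d(x,\emptyset)=+\infty$. A function is quasiconvex if its strict sublevel sets are convex. Put
$$L(x):=\{y\in\R^n:\ f(x,y)<0\}.$$
Throughout, $U$ is an open set containing $C$ such that, for every $x\in U$, $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex and upper semicontinuous on $\R^n$. For $x\in U$, the star-subdifferential of $f(x,\cdot)$ at $x$ is
$$\partial_2^*f(x,x):=\{g\in\R^n:\ \langle g,y-x\rangle<0\quad\forall y\in L(x)\}.$$
It contains a unit vector, because $L(x)$ is open and convex and $x\notin L(x)$.

\begin{definition}
A vector $g$ is \emph{admissible} at $x\in U$ if $g\in\partial_2^*f(x,x)$ and $\|g\|\in\{0,1\}$. At $x\notin U$, every vector of norm at most one is admissible.
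\end{definition}

Part (a) of the next lemma is due to Kiwiel \cite{Ki}.

\begin{lemma}\label{star}
Let $g$ be admissible at $x\in U$, and let $z\in\R^n$.
\begin{enumerate}
\item[(a)] If $B(z,\rho)\subset L(x)$ with $\rho\ge0$, then $\langle g,x-z\rangle>\rho$.
\item[(b)] $\langle g,z-x\rangle\le d(z,L(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we have $L(x)\ne\emptyset$, so $\|g\|=1$, and we apply the definition to $y=z+\rho g$. For (b), every $y\in L(x)$ satisfies $\langle g,z-x\rangle<\langle g,z-y\rangle\le\|z-y\|$.
\end{proof}

Fix weights $\omega_i>0$ with sum one, and set
$$P_\omega(x):=\sum_{i=1}^m\omega_iP_{C_i}(x),\qquad \Phi(x):=\sum_{i=1}^m\omega_i\,d(x,C_i)^2 .$$
The map $P_\omega$ is nonexpansive and fixes every point of $C$. The function $\sqrt\Phi$ is convex and continuous, and it vanishes exactly on $C$.

Fix also an affine set $A\supset C$; the choice $A=\R^n$ is always possible. Let $\Pi$ be the orthogonal projection onto the subspace $A-A$.

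\begin{lemma}\label{corr}
For $y\in A\setminus C$, the vector
$$h(y):=\frac{\Pi(y-P_\omega(y))}{\|\Pi(y-P_\omega(y))\|}$$
is well defined. If $c\in C$, $\rho\ge0$ and $B(c,\rho)\cap A\subset C$, then for every $\alpha>0$
\begin{equation}\label{eqcorr}
\|y-\alpha h(y)-c\|^2\le\|y-c\|^2-2\alpha\rho+\alpha^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in C$. The projection inequality gives $\langle y-P_{C_i}(y),y-z\rangle\ge d(y,C_i)^2$. Since $y-z\in A-A$, it follows that
$$\langle\Pi(y-P_\omega(y)),y-z\rangle\ge\Phi(y)>0.$$
So $h(y)$ is defined. The choice $z=c+\rho h(y)$ gives $\langle h(y),y-c\rangle\ge\rho$, and (\ref{eqcorr}) follows by expanding the square.
\end{proof}

\begin{lemma}\label{hull}
The set $\aff C_i$ can be computed from at most $2n+1$ projections onto $C_i$. If the relative interiors of $C_1,\dots,C_m$ have a common point, then $\aff C=\bigcap_i\aff C_i$.
\end{lemma}

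\begin{proof}
Let $c=P_{C_i}(0)$ and let $T$ be the span of $C_i-c$. We enlarge subspaces $V\subset T$ and $W\subset T^\perp$, starting from $V=W=\{0\}$. While $V+W\ne\R^n$, take $e\ne0$ orthogonal to $V+W$ and compute $P_{C_i}(c\pm e)$. If both points equal $c$, then $e\in T^\perp$ and we adjoin $e$ to $W$. Otherwise, after changing the sign of $e$ if necessary, $p:=P_{C_i}(c+e)\ne c$. Then $\langle e,p-c\rangle\ge\|p-c\|^2>0$, so $p-c\notin V+W$, and we adjoin $p-c$ to $V$. After $n$ rounds $V+W=\R^n$, which forces $V=T$.

A common relative interior point has a neighborhood in $\bigcap_i\aff C_i$ that lies in $C$. This proves the second assertion.
\end{proof}

We use two standard facts on semialgebraic sets, that is, finite unions of sets given by finitely many polynomial equations and inequalities; see \cite{DM}. First, sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic (Tarski--Seidenberg). Second, if $\mu:(0,1)\to[0,1]$ is semialgebraic and $\mu(t)\to0$ as $t\downarrow0$, then there is $\theta\in(0,1)$ with $\mu(t)\le t^\theta$ for all small $t>0$.

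\section{A Corrected Parallel Algorithm and Its Convergence}

\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] A set $U$ as in Section 2 exists, and $f$ is upper semicontinuous on an open set containing $C\times C$.
\item[(A2)] $f(x,z)<0$ for all $x\in C\setminus S$ and $z\in S$.
\item[(A3)] $S\ne\emptyset$.
\end{enumerate}

These are in force throughout the section. At points outside $C$, the conditions on $U$ serve only to make the star-subgradient available, which (\ref{ym}) also presupposes.

As observed in \cite{YM1}, (A2) follows from the monotonicity assumptions of \cite{YM2}. These are pseudomonotonicity ($f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$) and paramonotonicity ($z\in S$, $x\in C$ and $f(z,x)=f(x,z)=0$ imply $x\in S$). Indeed, for $z\in S$ and $x\in C$ the first gives $f(x,z)\le0$. In case of equality it also gives $f(z,x)=0$, and then $x\in S$.

The next assumption is used only where it is mentioned.
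\begin{enumerate}
\item[(A4)] The sets $C_i$ and $\{(x,y):f(x,y)<0\}$ are semialgebraic, and $S\subset\overline{L(x)}$ for every $x\in S$.
\end{enumerate}
By (A2), the inclusion in (A4) then holds for every $x\in C$. Remark \ref{remA4} gives a sufficient condition for it.

\begin{algorithm}[H]
\caption{Corrected parallel subgradient projection}\label{alg}
Choose an affine set $A\supset C$, a radius $R_0\in(0,+\infty]$, and sequences with
$$0<\underline\lambda\le\lambda_k\le1,\quad \alpha_k>0,\quad\nu_k\ge0,\quad\sum_k\alpha_k=\infty,\quad(1+\nu_k)\alpha_k\to0.$$
\textbf{Initial step.} Choose $x^0\in A$ and put $z^0=x^0$.\\
\textbf{Step $k$} ($k=0,1,\dots$).
\begin{enumerate}
\item[(a)] Take $g^k$ admissible at $x^k$ and compute
$$u^k=P_A\big((1-\lambda_k)x^k+\lambda_kP_\omega(x^k-\alpha_kg^k)\big).$$
\item[(b)] Starting from $y=u^k$, repeat the \emph{correction} $y\leftarrow y-\alpha_kh(y)$ as long as $y\notin C$, but at most $N_k:=\lfloor\nu_k(1+\|x^k\|^2)\rfloor$ times. Call the result $y^k$.
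\item[(c)] If $y^k\notin C$ and $\|y^k-x^0\|>R_k$, \emph{reset}: put $x^{k+1}=x^0$ and $R_{k+1}=2R_k$. Otherwise put $x^{k+1}=y^k$ and $R_{k+1}=R_k$.
\item[(d)] If $z^k\in C$, $x^{k+1}\in C$ and $f(z^k,x^{k+1})\ge0$, put $z^{k+1}=z^k$. Otherwise put $z^{k+1}=x^{k+1}$.
\end{enumerate}
\end{algorithm}

We call $x^k$ the iterate and $z^k$ the output. A correction costs one round of $m$ independent projections, and the same round decides whether $y\in C$. With $A=\R^n$, $\nu_k=0$ and $R_0=+\infty$, the iterates are exactly those of (\ref{ym}). We omit the stopping tests of \cite{YM2}, since our concern is with infinite sequences.

Each reset doubles the radius, so \emph{there are only finitely many resets if $\{y^k\}$ is bounded}. We put
$$\varepsilon_k:=(2+\nu_k)\alpha_k^2,\qquad D(x):=d(x,S),$$
and note that $\varepsilon_k/\alpha_k\to0$.

\begin{proposition}\label{basic}
For every $z\in C$ and every $k$,
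\begin{align}
\|u^k-z\|&\le\|x^k-z\|+\alpha_k,\label{b1}\\
\|y^k-z\|^2&\le\|x^k-z\|^2-\lambda_k\Big[2\alpha_k\langle g^k,x^k-z\rangle+\tfrac12\Phi(x^k)\Big]+\varepsilon_k(1+\|x^k\|^2).\label{b2}
\end{align}
\end{proposition}

\begin{proof}
Inequality (\ref{b1}) holds because $P_A$ and $P_\omega$ are nonexpansive and fix $z$.

Let $v=x^k-\alpha_kg^k$. We have $\|P_{C_i}(v)-z\|^2\le\|v-z\|^2-d(v,C_i)^2$ and $d(x^k,C_i)^2\le2d(v,C_i)^2+2\alpha_k^2$. By convexity of the squared norm,
\begin{align*}
\|P_\omega(v)-z\|^2&\le\|v-z\|^2-\Phi(v)\\
&\le\|x^k-z\|^2-2\alpha_k\langle g^k,x^k-z\rangle-\tfrac12\Phi(x^k)+2\alpha_k^2,
\end{align*}
and $\|u^k-z\|^2\le(1-\lambda_k)\|x^k-z\|^2+\lambda_k\|P_\omega(v)-z\|^2$. By (\ref{eqcorr}) with $\rho=0$, each of the at most $N_k$ corrections adds at most $\alpha_k^2$ to the squared distance to $z$. This gives (\ref{b2}).
\end{proof}

\begin{lemma}\label{descent}
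The set $S$ is closed. For every bounded set $E$ and every $\eta>0$ there are $\delta>0$ and $k_0$ such that, whenever $k\ge k_0$ and $x^k\in E$,
\begin{align}
D(x^k)\ge\eta&\ \Longrightarrow\ D(y^k)^2\le D(x^k)^2-\delta\alpha_k,\label{d1}\\
D(x^k)\le\eta&\ \Longrightarrow\ D(y^k)\le2\eta.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Closedness follows from upper semicontinuity of $f$. Let $s^k$ be a point of $S$ nearest to $x^k$. For $x^k\in E$, inequality (\ref{b2}) with $z=s^k$ gives $D(y^k)^2\le D(x^k)^2+o(1)$, which proves (\ref{d2}). It also gives
\begin{equation}\label{quot}
\frac{D(x^k)^2-D(y^k)^2}{\alpha_k}\ge\lambda_k\sigma_k-o(1),\qquad
\sigma_k:=2\langle g^k,x^k-s^k\rangle+\frac{\Phi(x^k)}{2\alpha_k}.
\end{equation}
Suppose that (\ref{d1}) fails for every $\delta$ and $k_0$. Then there is a subsequence with $x^k\in E$ and $D(x^k)\ge\eta$ along which the left side of (\ref{quot}) has upper limit at most $0$. We may assume that along it $x^k\to\bar x\notin S$ and $s^k\to\bar s\in S$.

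\textbf{Case 1:} $\bar x\notin C$. Then $\Phi(\bar x)>0$, so $\sigma_k\to+\infty$.

\textbf{Case 2:} $\bar x\in C$. Then $f(\bar x,\bar s)<0$ by (A2). By (A1) there is $\rho>0$ with $f<0$ on $B(\bar x,\rho)\times B(\bar s,2\rho)$. For large $k$ in the subsequence, $x^k\in U$ and $B(s^k,\rho)\subset L(x^k)$. Lemma \ref{star}(a) gives $\sigma_k\ge2\rho$.

Since $\lambda_k\ge\underline\lambda$, both cases contradict (\ref{quot}).
\end{proof}

\begin{lemma}\label{record}
The output has the following properties.
\begin{enumerate}
\item[(a)] If $x^{k+1}\in S$, then $z^{k+1}\in S$. If $z^k\in S$ and $x^{k+1}\in C$, then $z^{k+1}=z^k$.
\item[(b)] Suppose $\{x^k\}$ has a cluster point in $S$. Then either $z^k$ is eventually equal to a fixed solution, or $z^k=x^{j(k)}$ with $j(k)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x^{k+1}\in S$. If the first rule of step (d) applies, then $z^k\in C$ and $f(z^k,x^{k+1})\ge0$, so $z^{k+1}=z^k\in S$ by (A2). Otherwise $z^{k+1}=x^{k+1}\in S$. The second assertion follows from the definition of $S$.

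(b) If the second rule of step (d) applies infinitely often, the second alternative holds. If not, then $z^k=\bar z\in C$ and $f(\bar z,x^k)\ge0$ for all large $k$. Upper semicontinuity gives $f(\bar z,\bar x)\ge0$ at the cluster point $\bar x\in S$, and (A2) gives $\bar z\in S$.
\end{proof}

\begin{lemma}\label{holder}
Assume (A4), $\alpha_k=O(1/k)$ and $\sum\varepsilon_k<\infty$. For every $z\in S$ and $\rho>0$ there are $\beta_k\ge0$ with $\sum\beta_k<\infty$ such that
$$\|y^k-z\|^2\le\|x^k-z\|^2+\beta_k\quad\textnormal{whenever }x^k\in B(z,\rho).$$
\end{lemma}

\begin{proof}
The functions
$$\psi(x):=\min\{1,d(z,L(x))\},\qquad\mu(t):=\sup\{\psi(x):x\in B(z,\rho),\ \Phi(x)\le t\}$$
are semialgebraic, and $\psi=0$ on $C$. We claim that $\mu(t)\to0$ as $t\downarrow0$. By compactness it suffices to show that $\psi(v^j)\to0$ whenever $v^j\to\bar x\in C$. Since $z\in\overline{L(\bar x)}$, there are points $y\in L(\bar x)$ arbitrarily close to $z$. If $y$ is close enough, $f$ is upper semicontinuous at $(\bar x,y)$, so $y\in L(v^j)$ for large $j$. Hence $\limsup\psi(v^j)\le\|y-z\|$, which proves the claim.

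We can therefore choose $\theta,t_0\in(0,1)$ with $\mu(t)\le t^\theta$ on $(0,t_0]$. After decreasing $t_0$, every $x\in B(z,\rho)$ with $\Phi(x)\le t_0$ lies in $U$. Let $x^k\in B(z,\rho)$. If $\Phi(x^k)\le t_0$, Lemma \ref{star}(b) gives $\langle g^k,z-x^k\rangle\le\Phi(x^k)^\theta$. Otherwise we use $\langle g^k,z-x^k\rangle\le\rho$. In both cases
$$\langle g^k,z-x^k\rangle\le\kappa\,\Phi(x^k)^\theta,\qquad\kappa:=\max\{1,\rho t_0^{-\theta}\}.$$
For $t\ge0$, the quantity $2\kappa\alpha_kt^\theta-t/2$ is positive only if $t^{1-\theta}<4\kappa\alpha_k$. It is thus at most $(4\kappa\alpha_k)^{1/(1-\theta)}$. By (\ref{b2}) we may take
$$\beta_k=(4\kappa\alpha_k)^{1/(1-\theta)}+\varepsilon_k\big(1+(\|z\|+\rho)^2\big),$$
which is summable.
\end{proof}

Our first theorem applies in particular to the unmodified iteration (\ref{ym}).

\begin{theorem}\label{general}
Under (A1)--(A3), Algorithm \ref{alg} has the following properties.
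\begin{enumerate}
\item[(i)] If $\{x^k\}$ is bounded, then $d(x^k,S)\to0$ and $d(z^k,S)\to0$. In particular, every cluster point solves $(EP)$.
\item[(ii)] The sequence $\{x^k\}$ is bounded if $C$ is bounded. It is also bounded if $S$ is bounded and $\{x^k\}$ has a bounded subsequence.
\item[(iii)] Assume (A4), $\alpha_k=O(1/k)$ and $\sum\nu_k\alpha_k^2<\infty$. If $\{x^k\}$ has a bounded subsequence, then each of $\{x^k\}$ and $\{z^k\}$ converges to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\ref{b2}), $\{y^k\}$ is bounded, so $x^{k+1}=y^k$ for large $k$. Fix $\eta>0$ and apply Lemma \ref{descent} to a set $E$ containing all iterates. By (\ref{d1}) and $\sum\alpha_k=\infty$, there are arbitrarily large $k$ with $D(x^k)<\eta$. By (\ref{d1}) and (\ref{d2}), for large $k$ the inequality $D(x^k)\le2\eta$ implies $D(x^{k+1})\le2\eta$. Hence $\limsup D(x^k)\le2\eta$, and so $D(x^k)\to0$. Lemma \ref{record}(b) then gives $D(z^k)\to0$.

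(ii) Let $C$ be bounded. Take $z\in C$ and $\rho>0$ such that $C$ lies in the interior of $B(z,\rho)$. The convex function $\sqrt\Phi$ vanishes at $z$ and has a positive minimum on the boundary of this ball. So there is $\gamma>0$ with $\Phi(x)\ge\gamma\|x-z\|^2$ whenever $\|x-z\|\ge\rho$. If $t:=\|x^k-z\|\ge\rho$, then (\ref{b2}) gives
$$\|y^k-z\|^2\le t^2+2\alpha_kt-\tfrac12\underline\lambda\gamma t^2+\varepsilon_k\big(1+(t+\|z\|)^2\big).$$
For large $k$ the right side is at most $t^2$, uniformly in $t\ge\rho$. If $t\le\rho$ and $k$ is large, (\ref{b2}) gives $\|y^k-z\|\le\rho+1$. Thus, for large $k$,
$$\|x^{k+1}-z\|\le\max\{\|x^k-z\|,\ \rho+1,\ \|x^0-z\|\},$$
and $\{x^k\}$ is bounded.

Now let $S$ be bounded. Choose $\eta$ so that the bounded set $E=\{x:D(x)\le2\eta\}$ contains $x^0$ and infinitely many iterates. By Lemma \ref{descent}, for large $k$ the inclusion $x^k\in E$ implies $y^k\in E$, and hence $x^{k+1}\in E$. So the iterates eventually stay in $E$.

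(iii) Fix $z\in S$ and $\rho$ such that $B(z,\rho)$ contains $x^0$ and infinitely many iterates. Let $\beta_k$ be given by Lemma \ref{holder} for the radius $\rho+1$. Choose $k_1$ with $x^{k_1}\in B(z,\rho)$ and $\sum_{k\ge k_1}\beta_k\le1$. Since $x^{k+1}\in\{y^k,x^0\}$, induction gives
$$\|x^k-z\|^2\le\rho^2+\sum_{j=k_1}^{k-1}\beta_j\le(\rho+1)^2\qquad(k\ge k_1).$$
So $\{x^k\}$ is bounded and there are finitely many resets. By (i) there is a cluster point $\bar x\in S$. Lemma \ref{holder}, applied to $\bar x$ and a ball containing all iterates, shows that $\|x^k-\bar x\|$ has a limit. This limit must be zero. The assertion on $\{z^k\}$ follows from Lemma \ref{record}(b).
\end{proof}

To remove all assumptions on the iterates, we use the corrections and resets.

\begin{lemma}\label{feas}
Let $A=\aff C$ and $\nu_k\to\infty$. Take $c\in C$ and $r>0$ with $B(c,r)\cap A\subset C$. Then, for all large $k$, we have $y^k\in C$ and step $k$ makes at most $(1+\|x^k-c\|/r)^2$ corrections.
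\end{lemma}

\begin{proof}
Such $c$ and $r$ exist because $C$ has nonempty relative interior. Put $t_k=\|x^k-c\|/r$. The ratio $(2+t_k)^2/(1+\|x^k\|^2)$ is bounded, so there is $k_0$ with
$$\alpha_k\le r,\qquad N_k\ge(2+t_k)^2\qquad(k\ge k_0).$$

Suppose first that $k\ge k_0$ and $x^k\in C$. Let $c^k=x^k+(\alpha_k/r)(c-x^k)$. By convexity, $B(c^k,\alpha_k)\cap A\subset C$. Inequality (\ref{b1}) with $z=x^k$ gives
$$\|u^k-c^k\|\le\|u^k-x^k\|+\|x^k-c^k\|\le\alpha_k(1+t_k).$$
By (\ref{eqcorr}) with $\rho=\alpha_k$, each correction lowers $\|y-c^k\|^2$ by at least $\alpha_k^2$. There are therefore at most $(1+t_k)^2<N_k$ corrections, and the loop ends because $y^k\in C$. Then $x^{k+1}=y^k\in C$, and the argument repeats. It remains to find one $k\ge k_0$ with $y^k\in C$.

Suppose there is none. Then every step $k\ge k_0$ makes $N_k$ corrections. By (\ref{eqcorr}) with $\rho=r$, each of them lowers $\|y-c\|^2$ by at least $\alpha_kr$. Together with (\ref{b1}), this yields
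\begin{equation}\label{drop}
\|y^k-c\|^2\le\|x^k-c\|^2+\alpha_kr(2t_k+1-N_k)\le\|x^k-c\|^2-\alpha_kr .
\end{equation}
In particular, $\|x^{k+1}-c\|\le\max\{\|x^k-c\|,\|x^0-c\|\}$. So $\{x^k\}$ and $\{y^k\}$ are bounded, and $x^{k+1}=y^k$ for large $k$. Summing (\ref{drop}) now contradicts $\sum\alpha_k=\infty$.
\end{proof}

\begin{lemma}\label{fejer}
Let $\sum\varepsilon_k<\infty$. If $y^k\in C$ and $S\subset\overline{L(x^k)}$ for all large $k$, then $\{x^k\}$ converges to a solution.
\end{lemma}

\begin{proof}
Let $z\in S$ and $b_k=1+\|x^k-z\|^2$. For large $k$ we have $x^k\in C$ and $x^{k+1}=y^k$, and Lemma \ref{star}(b) gives $\langle g^k,x^k-z\rangle\ge0$. By (\ref{b2}),
$$b_{k+1}\le\big(1+2(1+\|z\|^2)\varepsilon_k\big)b_k .$$
Hence $\{b_k\}$ converges for every $z\in S$. In particular $\{x^k\}$ is bounded, and by Theorem \ref{general}(i) it has a cluster point $\bar x\in S$. Taking $z=\bar x$ gives $x^k\to\bar x$.
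\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3), and run Algorithm \ref{alg} with
\begin{equation}\label{par}
R_0<\infty,\qquad\nu_k\to\infty,\qquad\sum_k\nu_k\alpha_k^2<\infty .
\end{equation}
\begin{enumerate}
\item[(i)] If $A=\aff C$, then the whole sequence $\{z^k\}$ converges to a solution of $(EP)$. More precisely, $x^k\in C$ for all large $k$, and either $z^k$ equals a fixed solution after finitely many steps, or $\{x^k\}$ and $\{z^k\}$ converge to the same solution.
\item[(ii)] For any $A\supset C$: if $S$ is bounded, then $d(x^k,S)\to0$ and $d(z^k,S)\to0$. In particular, if the solution is unique, both sequences converge to it.
\item[(iii)] For any $A\supset C$: if (A4) holds and $\alpha_k=O(1/k)$, then each of $\{x^k\}$ and $\{z^k\}$ converges to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (\ref{par}) implies $\sum\varepsilon_k<\infty$.

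(i) By Lemma \ref{feas}, there is $k_1$ such that $x^{k+1}=y^k\in C$ for $k\ge k_1$.

\textbf{Case 1:} $x^{k+1}\in S$ for some $k\ge k_1$. By Lemma \ref{record}(a), $z^{k+1}\in S$ and the output never changes afterwards.

\textbf{Case 2:} $x^k\in C\setminus S$ for all $k>k_1$. Then $S\subset L(x^k)$ by (A2), so $\{x^k\}$ converges to a solution by Lemma \ref{fejer}. Lemma \ref{record}(b) gives the assertion on $\{z^k\}$.

(ii) and (iii). By Theorem \ref{general}, it suffices to show that $\{x^k\}$ has a bounded subsequence. Suppose instead that $\|x^k\|\to\infty$. Each reset returns to $x^0$, so there are finitely many resets, and $R_k$ is eventually a finite constant. For large $k$ we thus have $x^{k+1}=y^k$ and $\|y^k-x^0\|>R_k$. As no reset occurs, $y^k\in C$.

In case (ii), $x^k\in C\setminus S$ for large $k$, so $S\subset L(x^k)$ by (A2). In case (iii), $S\subset\overline{L(x^k)}$ for large $k$ by (A2) and (A4). In both cases Lemma \ref{fejer} shows that $\{x^k\}$ converges, a contradiction.
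\end{proof}

\begin{remark}
The parameters need no constants of the problem. One can take $\alpha_k=a/(k+1)$ and $\nu_k=\sqrt{k+1}$, with any $a>0$ and any finite $R_0>0$. More generally, every step sequence allowed in \cite{YM2} can be used in (i) and (ii), with $\nu_k=(\sum_{j\ge k}\alpha_j^2)^{-1/4}$.

If $C$ has an interior point, part (i) applies with $A=\R^n$. If the relative interiors of the $C_i$ meet, Lemma \ref{hull} computes $\aff C$ before the first step. In neither case must a point of $C$ be known. By Lemma \ref{feas}, the number of corrections per step stays bounded in (i), except possibly when the output has already settled at an exact solution.
\end{remark}

\begin{remark}\label{remA4}
Suppose $f$ is pseudomonotone on $C$ and, for every $x\in S$, the function $f(x,\cdot)$ is semistrictly quasiconvex on its effective domain and takes a negative value somewhere in $\R^n$. Then the inclusion in (A4) holds. Indeed, $f(x,z)\le0$ for $z\in S$, so the open segment between $z$ and a point of $L(x)$ lies in $L(x)$.

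This covers the affine fractional bifunctions of \cite[Section 4]{YM2}, extended by $+\infty$ where a denominator is not positive, whenever they are pseudomonotone and $\nabla_2f(x,x)\ne0$ on $S$. For such problems, with semialgebraic $C_i$ and bounded $C$, Theorem \ref{general} gives full convergence of (\ref{ym}) itself under (A2) and (A3), for the steps $\alpha_k=100/(k+1)$ used there.
\end{remark}

\section{Examples and Limits of Parallel Projection Methods}

We first show that Theorem \ref{main}(i) and (ii) fail for the unmodified iteration.

\begin{example}
Let $C_1=C_2=\{x\in\R^2:x_2\le0\}$, $\lambda_k=1/2$, $\alpha_k=1/(k+1)$ and $f(x,y)=\langle F(x),y-x\rangle$. Given signs $e_k\in\{-1,1\}$, put
$$x^k=\Big(\tfrac12\sum_{j<k}e_j\alpha_j,\ 2^{-k}\Big),\qquad F(x^k)=-2^{-k}(e_k,0).$$
The only normalized star-subgradient at $x^k$ is $-(e_k,0)$, so $\{x^k\}$ is generated by (\ref{ym}). We consider two choices.
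\begin{enumerate}
\item[(a)] Take $e_k=1$ and $F(x)=x$ on $C$. Then $f$ is strongly monotone on $C$ and $S=\{0\}$, but $\|x^k\|\to\infty$.
\item[(b)] Take $F=0$ on $C$, and reverse the sign each time the first coordinate moves beyond $1$ or $-1$. Then $\{x^k\}$ is bounded and does not converge.
\end{enumerate}
In both cases $F$ is continuous on the closed set $C\cup\{x^k:k\ge0\}$, so it extends continuously to $\R^2$ by Tietze's theorem. The bifunction is then continuous, affine in $y$, and monotone and paramonotone on $C$. Moreover, $C$ has interior points.
\end{example}

Next we show that no method converges under (A1)--(A3) alone. Write points of $\R^4$ as $x=(p,s,w)$ with $p=(p_1,p_2)\in\R^2$, and let $p(x),s(x),w(x)$ denote these components. Consider
\begin{equation}\label{inst}
f(x,y)=p_2(y)-p_2(x),\qquad C_1=\{x:w(x)\le0\},\qquad C_2=K,
\end{equation}
where $K$ is closed and convex. Then $(EP)$ is the minimization of $p_2$ over $C$. Whenever $S\ne\emptyset$, both (A1)--(A3) and the assumptions of \cite{YM2} on the problem hold.

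A \emph{method} knows $f$ and $C_1$, and learns about $K$ only through $P_K$. In round $k\ge1$ it chooses a query $q^k\in\R^4$, receives the answer $a^k=P_K(q^k)$, and announces an output $z^k\in\R^4$. The query is a measurable function of a random seed and $a^1,\dots,a^{k-1}$. The output is a measurable function of the seed and $a^1,\dots,a^k$. There is no restriction on memory or arithmetic. An algorithm that makes finitely many projections per iteration fits this model by repeating its latest output.

\begin{lemma}\label{oracle}
Let $Q_1\supset Q_2\supset\cdots$ be closed convex subsets of $\R^2$ with nonempty intersection $Q$. Suppose that the set $M_j$ of minimizers of $p_2$ on $Q_j$ is nonempty for each $j$. Consider a method for which $d(z^k,S)\to0$ in probability on every problem (\ref{inst}) whose feasible set has the form $Q_j\times\{s\}\times\{0\}$. Then there are a problem (\ref{inst}) with $C=Q\times\{s^*\}\times\{0\}$ and indices $k_1<k_2<\cdots$ such that, on this problem,
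\begin{equation}\label{visit}
\Pr\{d(p(z^{k_j}),M_j)<1/4\}\ge0.7\qquad\textnormal{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
We simulate a run in which the $k$th query is answered by the projection onto a set $K_k$, where $K_1\supset K_2\supset\cdots$. The answers will stay above the hyperplane $w=0$. This leaves us free to shrink the feasible set without changing any earlier answer.

\emph{Step 1: construction.} Put $J_0=[0,1]$ and $j(1)=1$. All sets and indices below are nonrandom. At the start of round $k$, the index $j(k)$ and the random variables $a^1,\dots,a^{k-1},q^k$ are already defined. Choose a compact interval $J_k\subset J_{k-1}$, of positive length at most $2^{-k}$, such that
\begin{equation}\label{bad1}
\Pr\{s(q^k)\in J_k\}\le2^{-k}/20 .
\end{equation}
This is possible because $J_{k-1}$ contains arbitrarily many disjoint intervals. Define the convex function
$$\phi_k(x):=d(p(x),Q_{j(k)})+d(s(x),J_k)^2,$$
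and choose $\tau_k>0$ so small that
\begin{equation}\label{bad2}
\Pr\{0<w(a^l)<\tau_k\phi_k(a^l)\textnormal{ for some }l<k\}\le2^{-k}/20 .
\end{equation}
This is possible because the event decreases to the empty set as $\tau_k\downarrow0$. Set
$$K_k:=\{x:\ w(x)\ge\tau_l\phi_l(x),\ l=1,\dots,k\},\qquad a^k:=P_{K_k}(q^k).$$
The method now announces $z^k$. If
\begin{equation}\label{switch}
\Pr\{d(p(z^k),M_{j(k)})<1/4\}\ge0.8,
\end{equation}
put $j(k+1)=j(k)+1$. Otherwise put $j(k+1)=j(k)$.

Let $K=\bigcap_kK_k$ and $\{s^*\}=\bigcap_kJ_k$. The set $K$ is closed and convex, and
\begin{equation}\label{face}
C=K\cap C_1=\Big(\bigcap_kQ_{j(k)}\Big)\times\{s^*\}\times\{0\}.
\end{equation}

\emph{Step 2: if $s(q^k)\notin J_k$, then $w(a^k)>0$.} All points of $K_k$ satisfy $w\ge0$. Suppose that $a^k=(p,s,0)$. Then $p\in Q_{j(k)}$ and $s\in J_k$. With $\tau=\max_{l\le k}\tau_l$, the point $(p,s+t,\tau t^2)$ lies in $K_k$ for every $t\in\R$. The projection inequality gives
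$$t\,(s(q^k)-s)+\tau t^2w(q^k)\le0\qquad\forall t\in\R .$$
Hence $s(q^k)=s\in J_k$.

\emph{Step 3: the simulation agrees with the true run on $K$ with probability at least $0.9$.} With probability at least $0.9$, none of the events in (\ref{bad1}) and (\ref{bad2}) occurs. In that case $w(a^l)>0$ for every $l$, by Step 2. It follows that $w(a^l)\ge\tau_k\phi_k(a^l)$ for all $k>l$. Since also $a^l\in K_l$, we get $a^l\in K$. As $K\subset K_l$, the point $a^l=P_{K_l}(q^l)$ equals $P_K(q^l)$. By induction on the round, the two runs with the same seed coincide.

\emph{Step 4: conclusion.} Suppose that $j(k)=j$ for all large $k$. Then $S=M_j\times\{s^*\}\times\{0\}$ by (\ref{face}). By hypothesis, $\Pr\{d(p(z^k),M_j)<1/4\}\to1$ in the true run. By Step 3, (\ref{switch}) then holds in the simulation for all large $k$, a contradiction. Thus $j(k)\to\infty$ and $C=Q\times\{s^*\}\times\{0\}$. Let $k_j$ be the last round with $j(k)=j$. Then (\ref{switch}) and Step 3 give (\ref{visit}).
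\end{proof}

\begin{theorem}\label{imposs}
For the problems (\ref{inst}) in $\R^4$, no deterministic or randomized method has either of the following properties.
\begin{enumerate}
\item[(i)] Whenever $C$ is nonempty and compact, $\{z^k\}$ converges in probability to a (possibly random) solution.
\item[(ii)] Whenever $S\ne\emptyset$, $d(z^k,S)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\ell_j(t)=-2^{-j}(1+t)$ for even $j$ and $\ell_j(t)=-2^{-j}(2-t)$ for odd $j$. Let
$$Q_j=\{p:\ 0\le p_1\le1,\ \ell_j(p_1)\le p_2\le1\}.$$
On $[0,1]$ we have $\ell_j\le-2^{-j}\le\ell_{j+1}$, so these compact sets decrease to $Q=[0,1]^2$. Each $M_j$ is a single point, with $p_1=1$ for even $j$ and $p_1=0$ for odd $j$.

A method with property (i) satisfies the hypothesis of Lemma \ref{oracle}. The problem given by that lemma has a compact feasible set. On it, (\ref{visit}) implies
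$$\Pr\{\|z^{k_{j+1}}-z^{k_j}\|\ge1/2\}\ge0.4\qquad\textnormal{for all }j.$$
So $\{z^k\}$ does not converge in probability, a contradiction.

(ii) Let $Q_j=\{p:\ p_1\ge0,\ p_2\ge\max\{-1,-p_1/j\}\}$. These sets decrease to $Q=[0,\infty)^2$, and $M_j=[j,\infty)\times\{-1\}$. A method with property (ii) satisfies the hypothesis of Lemma \ref{oracle}. The resulting problem has a nonempty solution set, on which $p_2=0$. By (\ref{visit}), $\Pr\{d(z^{k_j},S)\ge3/4\}\ge0.7$ for all $j$, a contradiction.
\end{proof}

Thus, for any method of this kind, the conclusion of Theorem \ref{main}(ii) cannot be strengthened to convergence to a point, and its hypothesis that $S$ is bounded cannot be deleted. In both constructions $\aff C$ is determined by the single number $s^*$. Once that number is supplied, Theorem \ref{main}(i) gives convergence.

\section{Conclusion}

With feasibility corrections, resets and an output rule, the parallel star-subgradient method converges to a solution without boundedness or uniqueness assumptions. This holds whenever the affine hull of the feasible set is available, in particular under the usual relative interior condition. For a class of semialgebraic problems it holds with no constraint qualification. For arbitrary closed convex sets, the iterates approach the solution set if that set is bounded. In this generality, no method based on the individual projections can guarantee convergence to a point or dispense with the bound on the solution set.

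\end{document}
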